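# Quantile-Based Policy Learning with Noisy Negative Controls: The Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning with an unmeasured confounder and two negative controls, when the objective is a weighted average of quantiles of the reward. Existing guarantees assume that each quantile has a bridge function. In the linear factor model with Gaussian noise and a nonparametric confounder, we show that, under completeness, such a bridge exists exactly when $r\ge1$. Here $r$ is the noise variance of the reward divided by that of the negative control outcome, in the same units. We then determine what can be learned for every $r>0$. For confounders with exponential tails, the minimax regret is
$$n^{-\theta/2+o(1)},\qquad \theta=\min\{1,\ r(1+1/D)\},$$
where $D$ is the degree of the weight as a polynomial, and $D=\infty$ for every other weight, however smooth. Thus, when $r<1$, no single quantile can be optimized at the root-$n$ rate. An average of quantiles can be, up to logarithms, if and only if its weight is a polynomial of degree at most $r/(1-r)$. One pessimistic solution set attains these exponents for all weights. It does not need the noise levels, and it requires coverage of the optimal policy only.

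## 1 Introduction

Offline policy learning chooses a decision rule from logged data, and the logged actions often depend on variables that were never recorded. Negative controls offer a remedy. One observes two proxies of the hidden confounder and looks for a *bridge function*, a transformation of one proxy that has the same conditional mean as the reward given the other (Miao et al., 2018).

Chen et al. (2025) carried this approach over to quantile objectives. They apply the bridge equation to the indicator that the reward falls below its structural quantile. Assuming, among other conditions, that this equation has a solution, they prove that a pessimistic policy has regret $\tilde O(n^{-1/2})$. They handle spectral risk measures, which are weighted averages of quantiles, by combining finitely many quantile estimates.

In this paper we ask **when these bridges exist, and which quantile-based objectives remain learnable when they do not.** We work in the linear factor model with Gaussian noise, where the mean always has a linear bridge. The answer depends on two numbers: the noise ratio $r$, and the polynomial degree $D$ of the weight placed on the quantile levels. For example, $r=1/2$ gives the following minimax regrets, up to factors $n^{o(1)}$.

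| Objective | $D$ | Regret |
|---|---|---|
| Mean | $0$ | $n^{-1/2}$ |
| Expected worst of two draws (Gini welfare) | $1$ | $n^{-1/2}$ |
| Expected worst of three draws | $2$ | $n^{-3/8}$ |
| Expected worst of four draws | $3$ | $n^{-1/3}$ |
| Any quantile, CVaR, exponential spectral measure | $\infty$ | $n^{-1/4}$ |

The reason is as follows. A proxy with unit noise cannot detect an oscillation of the confounder's density at frequency $\omega=\sqrt{\log n}$. This oscillation reaches the reward distribution with amplitude about $n^{-r/2}$, and a single quantile feels it directly. A smooth weight tends to average it out. However, the oscillation can resonate with the $k$-th power of a second one at frequency $\omega/k$. The resonance costs a further factor $n^{-r/(2k)}$, and it occurs precisely when the $k$-th derivative of the weight is nonzero.

**Our contributions.** First, we locate the threshold $r=1$ for the existence of quantile bridges, and show that the influence function of a polynomial average can have a bridge even when no quantile does. Second, we give a pessimistic algorithm that uses no quantile bridge. Its analysis rests on an inequality showing that a weight of degree $D$ acts as if the reward noise variance were multiplied by $1+1/D$. Third, we prove a matching lower bound for every individual weight, with no smoothness assumption on it.

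### 1.1 Related Literature

**Offline decision making.** Our algorithm uses pessimism over a solution set (Xie et al., 2021), in the form adapted to confounded data by Chen et al. (2023, 2025). Without confounding, Wan et al. (2026) show that Lipschitz risk functionals can be optimized at the same rate as the mean. Our lower bound shows that this equivalence fails with negative controls.

**Causal inference.** The linear model and its two-stage least squares moments are standard (Kuroki and Pearl, 2014; Tchetgen Tchetgen et al., 2024). Wang et al. (2026) and Feng et al. (2026) develop root-$n$ inference for counterfactual quantiles, assuming an outcome bridge at each threshold. The connection between bridges and root-$n$ estimation of a mean is studied by Zhang et al. (2023). The idea of recovering counterfactual distributions in factor models by deconvolution appears in Carneiro et al. (2003) and Bonhomme and Sauder (2011).

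**Deconvolution.** The closest technical work concerns densities and linear functionals (Lacour, 2006; Butucea and Comte, 2009), quadratic functionals (Butucea, 2007), and quantiles (Hall and Lahiri, 2008). For one quantile, the exponent $\min\{1,r\}$ is what the linear theory predicts, and the case $D=1$ is a quadratic functional. To our knowledge, the formula for general $D$ and the lower bound for all nonpolynomial weights are new, even as statements about deconvolution.

### 1.2 Notation

We identify a law on $\mathbb R$ with its distribution function. We write $\phi_G$ for the characteristic function of $G$, and $G_s:=G*N(0,s^2)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Wasserstein distance is $W_1(F,F')=\int|F-F'|$. In the upper bounds, $C$ and $n_0$ depend only on the constants $K,d,d'$ introduced below, and $C_w$ may also depend on the weight $w$.

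### 1.3 Roadmap

Section 2 defines the problem. Section 3 treats identification and gives the algorithm. Section 4 states the regret bounds, and Section 5 discusses their scope. The proofs are in §A–§C.

## 2 Offline Decision Making

### 2.1 Offline decision making with a spectral objective

**The offline data collection process.** The context $X$ and action $A$ take values in finite sets $\mathcal X$ and $\mathcal A$. The confounder $U\in\mathbb R^d$ is hidden. We observe $n$ independent copies of $(X,A,E,V,Y)$, where $E\in\mathbb R^{d'}$ is the negative control exposure, $V\in\mathbb R^d$ is the negative control outcome, and $Y$ is the reward. Let $p(x)>0$ and $p(x,a)\ge0$ denote the probabilities of $\{X=x\}$ and $\{X=x,A=a\}$.

**Assumption 2.1 (Factor Model).** We have $Y=Y(A)$ and
$$V=U+\Sigma_X^{1/2}\xi,\qquad Y(a)=\mu_{X,a}+\beta_{X,a}^\top U+\sigma_{X,a}\zeta,$$
where $\Sigma_x\succ0$ and $(\xi,\zeta)\sim N(0,I_{d+1})$ is independent of $(X,U,E,A)$.

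**Assumption 2.2 (Regularity).** For a known $K\ge2$, the quantities $|\mu_{x,a}|$, $\|\beta_{x,a}\|$, $\|\Sigma_x\|$, $\sigma_{x,a}$, $1/\sigma_{x,a}$ and $\|E\|$ are at most $K$. Moreover, $\mathbb E[e^{\|U\|/K}\mid X=x,A=a]\le2$ whenever $p(x,a)>0$.

All parameters are unknown, and the joint law of $(X,U,E,A)$ is otherwise arbitrary. The negative control conditions $V\perp A\mid(U,X)$ and $E\perp(Y,V)\mid(A,X,U)$ hold automatically. We define the **noise ratio** by
$$r_{x,a}:=\sigma_{x,a}^2/\tau_{x,a}^2\in(0,\infty],\qquad \tau_{x,a}^2:=\beta_{x,a}^\top\Sigma_x\beta_{x,a}.$$

**The interventional process.** The context is drawn from a law $\tilde p$, the law of $U$ given $X$ is unchanged, and the action is drawn from a policy $\pi(\cdot\mid X)$. Let $F_{x,a}$ be the law of $Y(a)$ given $X=x$. Then $F_{x,a}^{-1}(\alpha)$ is the structural $\alpha$-quantile.

**Spectral objective and regret.** A *weight* is a probability measure $w$ on $(0,1)$ that has a bounded density near $0$ and near $1$. It may have atoms elsewhere. Define
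$$\rho_w(F):=\int F^{-1}(\alpha)\,w(d\alpha),\qquad v_w^\pi:=\sum_{x,a}\tilde p(x)\pi(a\mid x)\rho_w(F_{x,a}).$$
Let $\pi^*$ maximize $v_w^\pi$, and put $\mathrm{Regret}_w(\pi):=v_w^{\pi^*}-v_w^\pi$.

If $w$ has a polynomial density on $(0,1)$, let $D(w)$ be its degree. Otherwise let $D(w)=\infty$. With the conventions $1/0=\infty$ and $1/\infty=0$, set
$$\theta(w,r):=\min\Big\{1,\ r\Big(1+\frac1{D(w)}\Big)\Big\}.$$

### 2.2 Motivating Examples

**Quantiles and risk measures.** The point mass $w=\delta_\alpha$ gives the objective of Chen et al. (2025). The uniform law on $(0,\alpha)$ gives CVaR. A density proportional to $e^{-c\alpha}$, with $c>0$, gives the exponential spectral measure. All three have $D=\infty$.

**Inequality-averse welfare.** For $\nu\ge1$, the density $\nu(1-\alpha)^{\nu-1}$ gives the generalized Gini welfare function of Donaldson and Weymark (1980). For integer $\nu$, this is the expected worst of $\nu$ independent draws, and $D=\nu-1$. For all other $\nu$, we have $D=\infty$.

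## 3 Pessimistic Policy Learning without Quantile Bridges

We now fix a pair $(x,a)$ and mark its true parameters with a star. We write $\mathbb E_{x,a}$ and $\mathbb E_x$ for expectations given $\{X=x,A=a\}$ and $\{X=x\}$.

### 3.1 Existence of Bridge Functions

At $(x,a)$, the equations of Chen et al. (2025, Appendix C) ask for a number $h_1$ and a function $h_2$ such that
$$\mathbb E_{x,a}\big[\mathbf 1\{Y\le h_1\}-\alpha-h_2(V)\mid E\big]=0,\qquad \mathbb E_x[h_2(V)]=0.\tag{3.1}$$
We call $E$ *complete* at $(x,a)$ if, for integrable $g$, the identity $\mathbb E_{x,a}[g(U)\mid E]=0$ forces $g(U)=0$ almost surely given $(x,a)$.

**Theorem 3.1 (Existence of Bridges).** Suppose that Assumptions 2.1 and 2.2 hold and $p(x,a)>0$.

1. Suppose that, given $(x,a)$, $U$ has a Lebesgue density and $E$ is complete. Then, for each $\alpha\in(0,1)$, (3.1) has a solution with integrable $h_2$ if and only if $r_{x,a}\ge1$.
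2. Suppose that $w$ has a polynomial density, also denoted $w$, and $\theta(w,r_{x,a})=1$. Let $I(y):=\int_0^yw(F_{x,a}(z))\,dz$. Then $\mathbb E_{x,a}[I(Y)-h_2(V)\mid E]=0$ for some Lipschitz $h_2$.

*Proof.* This is proved in §A. ∎

The threshold is observable, since $r_{x,a}\ge1$ means $\mathrm{Var}_{x,a}(Y)\ge\mathrm{Var}_{x,a}(\beta^{*\top}V)$. For scalar, correlated proxies, it reads $|\mathrm{corr}(Y,E)|\le|\mathrm{corr}(V,E)|$ given $(x,a)$.

Up to a constant, $I$ is the influence function of $\rho_w$. Part 2 therefore says that an average of quantiles can have a bridge when none of the individual quantiles has one.

### 3.2 Causal Identification

Let $G^*$ be the law of $\mu^*+\beta^{*\top}U$ given $X=x$, so that $F_{x,a}=G^*_{\sigma^*}$. A hypothesis is a tuple $h=(\mu,\beta,\sigma,\tau,G)$ in
$$\mathcal H:=\Big\{\|(\mu,\beta)\|\le2K,\ \ \sigma\in[1/K,K],\ \ \tau^2\le K^3,\ \ G\in\mathcal G\Big\},$$
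where $\mathcal G$ is the set of laws with $\int e^{|z|/K^2}dG(z)\le4$. The truth $h^*$ lies in $\mathcal H$, because $2e^{1/K}\le4$.

Write $S_h:=\mu+\beta^\top V$. Since $Y-S_{h^*}=\sigma^*\zeta-\beta^{*\top}\Sigma_x^{1/2}\xi$ on $\{X=x,A=a\}$, the truth solves
$$\mathbb E_{x,a}[(1,E)(Y-S_h)]=0,\qquad \mathbb E_{x,a}[Y(Y-S_h)]=\sigma^2,\qquad \mathbb E_{x,a}[S_h(S_h-Y)]=\tau^2,\tag{3.2}$$
$$\mathbb E_x[e^{itS_h}]=\phi_G(t)\,e^{-\tau^2t^2/2}.\tag{3.3}$$
Equation (3.3) uses every unit with context $x$, whichever action it received.

We measure the strength of the exposure by
$$\kappa_{x,a}:=\min\Big\{1,\ \inf_{\|z\|=1}\|\Gamma_{x,a}z\|\Big\},\qquad \Gamma_{x,a}:=\mathbb E_{x,a}[(1,E)(1,V)^\top],$$
with $\kappa_{x,a}=0$ if $p(x,a)=0$. When $\kappa_{x,a}>0$, equations (3.2) and (3.3) identify $h^*$.

### 3.3 The Solution Set Algorithm

Let $N_{x,a}$ and $N_x$ be the sample counts, and set
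$$\delta_{x,a}:=\frac{\log^3n}{\sqrt{N_{x,a}}},\qquad \eta_x:=\frac{\log n}{\sqrt{N_x}}.$$

> **Algorithm 1.** Input: the data, the bound $K$, and the weight $w$.
>
> (i) For each $(x,a)$, let $\mathcal S(x,a)$ be the set of $h\in\mathcal H$ such that the sample version of each equation in (3.2) holds within $\delta_{x,a}$, and that of (3.3) holds within $\eta_x$ for all $|t|\le\log n$. Constraints with no data are dropped.
>
> (ii) Set $\underline\rho_w(x,a):=\inf_{h\in\mathcal S(x,a)}\rho_w(G_\sigma)$, or $-\infty$ if the set is empty.
>
> Output: $\hat\pi_w(x)\in\arg\max_a\underline\rho_w(x,a)$.

The solution sets do not depend on $w$, and no bandwidth has to be matched to the noise levels.

## 4 Theoretical Results

In Sections 4.1–4.3, Assumptions 2.1 and 2.2 hold and $n\ge\max\{n_0,|\mathcal X||\mathcal A|\}$.

### 4.1 Analysis of the Solution Set

**Theorem 4.1 (Uncertainty Quantification).** There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold for all $(x,a)$.

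1. The truth $h^*$ belongs to $\mathcal S(x,a)$.
2. Suppose that $\kappa_{x,a}>0$ and $np(x,a)\ge24\log n$. Then $N_{x,a}\ge np(x,a)/2$ and $N_x\ge np(x)/2$. Moreover, with $\Delta=C\delta_{x,a}/\kappa_{x,a}$, every $h\in\mathcal S(x,a)$ satisfies $|\sigma-\sigma^*|\le\Delta$ and
$$|\phi_G(t)-\phi_{G^*}(t)|\le4\eta_xe^{\tau^{*2}t^2/2}+\Delta(|t|+t^2)\qquad\text{for }|t|\le\log n.\tag{4.1}$$

*Proof.* This is proved in §B.1. ∎

### 4.2 Stability of the Objective

The error in (4.1) grows like $e^{\tau^{*2}t^2/2}$, while the reward noise damps it by only $e^{-\sigma^{*2}t^2/2}$. The next lemma shows that a polynomial weight supplies further damping.

**Lemma 4.2 (Extra Smoothing).** Suppose that $1\le D(w)<\infty$. For all $\sigma>0$ and all laws $G,G'$ with finite means,
$$|\rho_w(G_\sigma)-\rho_w(G'_\sigma)|\le C_w\,W_1(G_s,G'_s),\qquad s^2=\sigma^2\Big(1+\frac1{D(w)}\Big).$$
If $D(w)=0$, the inequality holds for every $s$.

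**Theorem 4.3 (Stability).** Suppose that $h\in\mathcal H$ satisfies $|\sigma-\sigma^*|\le\Delta$ and (4.1). Then, for every weight $w$,
$$|\rho_w(G_\sigma)-\rho_w(F_{x,a})|\le C_w\Big\{\eta_x^{\theta(w,r_{x,a})}\log^2n+(\Delta+n^{-1})\log n\Big\}.$$

*Proof.* Both results are proved in §B.2. ∎

### 4.3 Regret of the Pessimistic Policy

**Theorem 4.4 (Upper Bound).** On $\mathcal E$, simultaneously for all weights $w$ and all policies $\pi$,
$$v_w^\pi-v_w^{\hat\pi_w}\le C_w\log^4n\sum_{x,a}\tilde p(x)\pi(a\mid x)\min\Big\{1,\ \frac1{\kappa_{x,a}\sqrt{np(x,a)}}+\big(np(x)\big)^{-\theta(w,r_{x,a})/2}\Big\}.$$

*Proof.* This is proved in §B.3. ∎

With $\pi=\pi^*$, the bound involves only the pairs visited by the optimal policy. Other actions may be absent from the data, or may have an irrelevant exposure. Action coverage and exposure strength enter only the root-$n$ term.

### 4.4 The Minimax Lower Bound

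Let $\mathcal P(r,m)$ consist of the models satisfying Assumptions 2.1 and 2.2 with $d=d'=1$, two actions, and $p=\tilde p$ uniform on $m$ contexts, such that every pair $(x,a)$ has
$$r_{x,a}\ge r,\qquad p(x,a)\ge1/(Km),\qquad \kappa_{x,a}\ge1/K.\tag{4.2}$$

**Theorem 4.5 (Lower Bound).** Fix a weight $w$ and $r>0$, and let $K$ exceed a constant $K_0(w,r)$. For every $\varepsilon>0$, there are $c,N_0>0$ such that, whenever $n/m\ge N_0$,
$$\inf_{\hat\pi}\ \sup_{\mathcal P(r,m)}\ \mathbb E\,\mathrm{Regret}_w(\hat\pi)\ \ge\ c\,(m/n)^{\theta(w,r)/2+\varepsilon}.$$
The infimum is over all learning algorithms. The bound still holds if we require that $E$ be complete at every pair, and that every action have a bounded treatment bridge, meaning $\mathbb E[\mathbf 1\{A=a\}q_a(E,X)\mid U,X]=1$ for some $0\le q_a\le5$.

*Proof.* This is proved in §C. ∎

The regret is always at most $C_w$, by (B.1) below. Theorems 4.4 and 4.5 therefore give our main result.

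**Corollary 4.6 (Minimax Exponent).** For fixed $w$, $r$, $m$ and $K\ge K_0(w,r)$,
$$\inf_{\hat\pi}\ \sup_{\mathcal P(r,m)}\ \mathbb E\,\mathrm{Regret}_w(\hat\pi)=n^{-\theta(w,r)/2+o(1)}.$$
The same holds if (4.2) is required only at an optimal action of each context. For $r<1$, regret $\tilde O(n^{-1/2})$ is attainable if and only if $D(w)\le r/(1-r)$.

One consequence concerns the quadrature approach to spectral measures. A finitely supported weight has $D=\infty$. So when $r<1$, replacing a polynomial weight by any fixed finitely supported weight makes the learning problem polynomially harder.

## 5 Discussion

Quantile bridges exist only when the negative control outcome is at least as precise as the reward. Below this threshold, the minimax exponent depends on the objective only through the degree of its weight. These results do not contradict those of Chen et al. (2025), whose hypotheses include the existence of a bridge.

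Several limits should be noted. Our proofs use Gaussian noise and finitely many contexts. The exponent is a worst case over the class, and faster rates may be possible for lighter-tailed confounders, or when the rewards of other actions are themselves precise proxies. The constants are not uniform in $w$, which is why polynomial approximation does not improve the exponent of a smooth weight. Finally, we do not determine the factor $n^{o(1)}$, and we make no claim about the computational cost of Algorithm 1.

## References

Bonhomme, S. and Sauder, U. (2011). Recovering distributions in difference-in-differences models. *Review of Economics and Statistics* 93.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics* 35.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15.

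Carneiro, P., Hansen, K. and Heckman, J. (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. *International Economic Review* 44.

Chen, S., Wang, Y., Wang, Z. and Yang, Z. (2023). A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187.

Chen, Z., Chen, S., Qi, Z., Chen, X. and Yang, Z. (2025). Quantile-optimal policy learning under unmeasured confounding. arXiv:2506.07140.

Donaldson, D. and Weymark, J. (1980). A single-parameter generalization of the Gini indices of inequality. *Journal of Economic Theory* 22.

Feng, X., Zhu, Z. and Chen, X. (2026). Doubly robust inference for the quantile treatment effect under unmeasured confounding. arXiv:2612.12478.

Hall, P. and Lahiri, S. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics* 36.

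Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. arXiv:math/0611692.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Tchetgen Tchetgen, E., Ying, A., Cui, Y., Shi, X. and Miao, W. (2024). An introduction to proximal causal inference. *Statistical Science* 39.

Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620.

Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

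Zhang, J., Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters* 198.

## A Proof of Theorem 3.1

We omit stars and the subscripts $(x,a)$.

**Part 1, sufficiency.** Suppose that $\sigma^2\ge\tau^2$. Take $h_1=F^{-1}(\alpha)$ and
$$h_2(v)=\mathbb P\big(\mu+\beta^\top v+\sqrt{\sigma^2-\tau^2}\,\zeta'\le h_1\big)-\alpha,\qquad \zeta'\sim N(0,1).$$
On $\{X=x\}$, the conditional mean of $h_2(V)$ given $(U,E,A)$ is $\Phi((h_1-\mu-\beta^\top U)/\sigma)-\alpha$. Both equations in (3.1) follow.

**Part 1, necessity.** Let $(h_1,h_2)$ solve (3.1). We may assume $\tau^2>0$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density and put
$$H(u)=\int(h_2(v)+\alpha)\,\varphi_\Sigma(v-u)\,dv.$$
By integrability and completeness, there is a set of positive Lebesgue measure on which this integral converges absolutely and
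$$H(u)=\Phi\big((h_1-\mu-\beta^\top u)/\sigma\big).\tag{A.1}$$
The set of absolute convergence is convex by Hölder's inequality, so its interior $\mathcal C$ is nonempty and its boundary is null. Both sides of (A.1) are holomorphic on $\mathcal C+i\mathbb R^d$. They agree on a subset of $\mathcal C$ of positive measure, and hence on the whole tube.

Fix $u_0\in\mathcal C$ and let $\psi(z)=H(u_0+z\Sigma\beta)$. For real $s$,
$$|\varphi_\Sigma(v-u-is\Sigma\beta)|=\varphi_\Sigma(v-u)\,e^{\tau^2s^2/2}.$$
Thus $|\psi(z)|=O(e^{\tau^2(\mathrm{Im}\,z)^2/2})$ on a strip around the imaginary axis. Cauchy's estimate gives $|\psi'(is)|=O(e^{\tau^2(|s|+1)^2/2})$.

On the other hand, (A.1) gives $\psi(z)=\Phi(c_0-z\tau^2/\sigma)$ for a real $c_0$. So $|\psi'(is)|$ is a positive multiple of $e^{\tau^4s^2/(2\sigma^2)}$. Letting $s\to\infty$ yields $\tau^2\le\sigma^2$.

**Part 2.** Let $Y_i=M_i+\sigma\zeta_i$ for $1\le i\le j$, where all the variables $M_i,\zeta_i$ are independent and the $\zeta_i$ are standard normal. Their average $\bar\zeta\sim N(0,1/j)$ is independent of the residuals $\zeta_i-\bar\zeta$. Hence
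$$\max_{1\le i\le j}Y_i=Z+\sigma\bar\zeta,\qquad Z:=\max_{1\le i\le j}\{M_i+\sigma(\zeta_i-\bar\zeta)\},\qquad Z\perp\bar\zeta.\tag{A.2}$$

Take $M_i\sim G$. The function $I$ is a linear combination of $1$, $y$, and
$$I_j(y)=\int_{-\infty}^yF(z)^j\,dz=\mathbb E(y-Z-\sigma\bar\zeta)_+,\qquad 1\le j\le D(w).$$
The first two have bridges $1$ and $\mu+\beta^\top v$. Since $\theta(w,r)=1$, we have $\sigma^2(1+1/j)\ge\tau^2$ for $j\le D(w)$. With $\zeta'\sim N(0,1)$ independent of $Z$, define the Lipschitz function
$$b_j(v)=\mathbb E\big(\mu+\beta^\top v+\sqrt{\sigma^2(1+1/j)-\tau^2}\,\zeta'-Z\big)_+.$$
Given $(x,a)$, $E$ and $U=u$, both $b_j(V)$ and $I_j(Y)$ have mean $\mathbb E(\mu+\beta^\top u+\sigma\sqrt{1+1/j}\,\zeta'-Z)_+$. So $b_j$ is a bridge for $I_j$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

**Concentration.** Let $O=(1,E,V,Y)$. Given $(x,a)$, the norm $\|O\|$ has an exponential tail. So for some $B=C\log n$,
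$$\mathbb P_{x,a}(\|O\|>B)\le n^{-4},\qquad \mathbb E_{x,a}\big[\|O\|^2\mathbf 1\{\|O\|>B\}\big]\le n^{-1}.$$
Condition on $N_{x,a}\ge1$ and its value, and apply Hoeffding's inequality to the truncated entries of $OO^\top$. With probability at least $1-Cn^{-3}$, the sample mean of $OO^\top$ is within $C\log^{5/2}n/\sqrt{N_{x,a}}$ of its expectation.

Next, condition on $N_x$. When all sampled $\|V\|$ are at most $B$, the empirical and true characteristic functions of $V$ given $x$ are $CB$-Lipschitz. Apply Hoeffding's inequality on a $1/n$-net of the ball of radius $n$, which has at most $(3n^2)^d$ points. With probability at least $1-Cn^{-3}$, the two functions differ by at most $C\sqrt{\log n/N_x}$ on that ball.

By Chernoff's bound, each count inequality in part 2 fails with probability at most $n^{-3}$. Let $\mathcal E$ be the intersection of all these events. There are at most $n$ pairs, so $\mathbb P(\mathcal E)\ge1-1/n$ for $n\ge n_0$.

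The moments in (3.2) are linear in $\mathbb E_{x,a}[OO^\top]$, with coefficients bounded on $\mathcal H$. Also $\|t\beta\|\le n$ in (3.3) when $|t|\le\log n$. Thus, on $\mathcal E$ and uniformly over $\mathcal H$, each sample moment is within $\delta_{x,a}$, respectively $\eta_x$, of its population value. This proves part 1.

**Part 2.** Let $h\in\mathcal S(x,a)$. Then (3.2) holds within $2\delta_{x,a}$ and (3.3) holds within $2\eta_x$. The first moment in (3.2) equals $\Gamma_{x,a}\{(\mu^*,\beta^*)-(\mu,\beta)\}$, and the other two are Lipschitz in $(\mu,\beta)$ on $\mathcal H$. Hence, for $\Delta_0=C\delta_{x,a}/\kappa_{x,a}$, each of
$$\|(\mu,\beta)-(\mu^*,\beta^*)\|,\quad|\sigma-\sigma^*|,\quad|\tau^2-\tau^{*2}|,\quad|\tau^2-\beta^\top\Sigma_x\beta|$$
is at most $\Delta_0$.

Let $\tilde\phi$ be the characteristic function of $\mu+\beta^\top U$ given $x$. Then $|\tilde\phi(t)-\phi_{G^*}(t)|\le C\Delta_0|t|$. Since $\mathbb E_x[e^{itS_h}]=\tilde\phi(t)e^{-\beta^\top\Sigma_x\beta\,t^2/2}$, we also have
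$$\big|\phi_G(t)-\tilde\phi(t)\,e^{(\tau^2-\beta^\top\Sigma_x\beta)t^2/2}\big|\le2\eta_xe^{\tau^2t^2/2}.$$
If $\Delta_0t^2\le1$, these two bounds give
$$|\phi_G(t)-\phi_{G^*}(t)|\le4\eta_xe^{\tau^{*2}t^2/2}+\Delta_0t^2+C\Delta_0|t|.$$
If $\Delta_0t^2>1$, the left side is at most $2\le2\Delta_0t^2$. This proves (4.1). ∎

### B.2 Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** For independent $Y_0,\dots,Y_j$ with law $F$,
$$\int F^{-1}(\alpha)(j+1)\alpha^j\,d\alpha=\mathbb E\max(Y_0,\dots,Y_j).$$
So it suffices to treat this functional for each $0\le j\le D(w)$. For $j=0$, the difference of the means is at most $W_1(G_s,G'_s)$ for every $s$.

For $j\ge1$, write $Y_i=M_i+\sigma\zeta_i$ and change the laws of the $M_i$ from $G$ to $G'$ one at a time. By symmetry, suppose that $M_0$ is the variable being changed. By (A.2),
$$\max_{0\le i\le j}Y_i=\sigma\bar\zeta+\max\{M_0+\sigma(\zeta_0-\bar\zeta),\ Z\},$$
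where $Z$ is independent of $(M_0,\zeta_0,\bar\zeta)$. The variance of $\sigma(\zeta_0-\bar\zeta)$ is $s_j^2=\sigma^2(1+1/j)\ge s^2$. The function $y\mapsto\mathbb E\max(y,Z)$ is $1$-Lipschitz. So each of the $j+1$ changes moves the expectation by at most $W_1(G_{s_j},G'_{s_j})$. This is at most $W_1(G_s,G'_s)$, because convolution does not increase $W_1$. ∎

**Proof of Theorem 4.3.** We first show that, for any two reward laws $F=G_\sigma$ and $F'=G'_{\sigma'}$ arising from $\mathcal H$,
$$|\rho_w(F)-\rho_w(F')|\le C_w\{\|F-F'\|_\infty+W_1(F,F')\}.\tag{B.1}$$
Choose $\alpha_0>0$ so that $w$ has a bounded density outside $[\alpha_0,1-\alpha_0]$. The levels outside this interval contribute at most $C_w\int|F^{-1}-F'^{-1}|=C_wW_1(F,F')$.

For the remaining levels, the tail bound defining $\mathcal G$ places both quantiles in a fixed compact interval. The density of $F$ is bounded below there, because $G$ puts mass at least $1/2$ on a fixed compact set. So the two quantiles differ by at most $C_w\|F-F'\|_\infty$. This proves (B.1).

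By (B.1), changing $\sigma$ to $\sigma^*$ changes $\rho_w(G_\sigma)$ by at most $C_w\Delta$. It remains to compare $G_{\sigma^*}$ with $G^*_{\sigma^*}$. Let $\theta=\theta(w,r_{x,a})$. Put $s^2=\sigma^{*2}(1+1/D(w))$ if $D(w)\ge1$, and $s^2=K^3$ if $D(w)=0$. In every case, $K^{-2}\le s^2\le K^3$ and $\theta\tau^{*2}\le s^2$.

Fourier inversion gives
$$\|G_s-G^*_s\|_\infty\le\frac1{2\pi}\int\frac{|\phi_G(t)-\phi_{G^*}(t)|}{|t|}\,e^{-s^2t^2/2}\,dt.$$
Since $|\phi_G-\phi_{G^*}|\le\min\{2,C|t|\}$, the ranges $|t|\le1/n$ and $|t|\ge\log n$ contribute at most $C/n$. On the remaining range, (4.1) and the inequality $\min\{2,4z\}\le4z^\theta$ give
$$|\phi_G(t)-\phi_{G^*}(t)|\,e^{-s^2t^2/2}\le4\eta_x^\theta+\Delta(|t|+t^2)e^{-s^2t^2/2}.$$
Therefore
$$\|G_s-G_s^*\|_\infty\le C(\eta_x^\theta\log n+\Delta+n^{-1}).$$
Both laws have tails at most $Ce^{-|y|/K^2}$, so
$$W_1(G_s,G^*_s)\le2K^2\log n\,\|G_s-G_s^*\|_\infty+C/n.$$
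The theorem follows from Lemma 4.2 if $D(w)<\infty$, and from (B.1) if $D(w)=\infty$. ∎

### B.3 Proof of Theorem 4.4

On $\mathcal E$, we have $\underline\rho_w(x,a)\le\rho_w(F_{x,a})$ for all pairs. By the choice of $\hat\pi_w$,
$$v_w^\pi-v_w^{\hat\pi_w}\le\sum_{x,a}\tilde p(x)\pi(a\mid x)\{\rho_w(F_{x,a})-\underline\rho_w(x,a)\}.$$
Each difference in braces is at most $C_w$ by (B.1). This suffices when $\kappa_{x,a}=0$ or $np(x,a)<24\log n$, since the minimum in the theorem is then at least $(24\log n)^{-1/2}$. For the other pairs, apply Theorems 4.1 and 4.3 with $N_{x,a}\ge np(x,a)/2$ and $N_x\ge np(x)/2$. ∎

## C Proof of the Lower Bound

In this section, the constants $c,C>0$ may depend on $w$, $r$ and the fixed parameters $\varepsilon,\epsilon,k$. They never depend on $n$, $m$ or $\omega$.

### C.1 The Hard Instances

We describe one context. Let $g_0(u)=e^{-|u|}/2$. Call $\gamma$ *admissible* if $\int\gamma=0$ and $|\gamma|\le g_0/4$. Draw $(A,U,E)$ from the following mixture.

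| Probability | $A$ | Density of $U$ | $E$ |
|---|---|---|---|
| $1/4$ | $1$ | $g_0$ | $\tanh U$ |
| $1/4$ | $0$ | $g_0$ | $\tanh U$ |
| $1/2$ | $0$ | $g_0+2\gamma$ | $0$ |

Set
$$V=U+\xi,\qquad Y(1)=U+\sqrt r\,\zeta,\qquad Y(0)=\mu_0+\sqrt r\,\zeta.$$
The marginal density of $U$ is $g_0+\gamma$. Let $F_\gamma$ be the resulting law of $Y(1)$. The value of action $0$ is $\mu_0+\sqrt r\rho_w(\Phi)$, which we can set freely. The values $\rho_w(F_\gamma)$ are uniformly bounded, so the intercepts used below are bounded in terms of $(w,r)$.

These models satisfy all the requirements of Theorem 4.5 once $K\ge K_0(w,r)$:

- The noise ratios are $r$ and $\infty$, and each action has probability at least $1/4$.
- Given $A$, the density of $U$ is at most $4g_0/3$. This gives the tail bound for $K\ge3$.
- The matrix $\Gamma_{x,a}$ is upper triangular. Its diagonal entries are $1$ and a number at least $\frac13\int u\tanh(u)g_0(u)\,du>0$. Its off-diagonal entry is at most $1/3$ in absolute value.
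- Under either action, $E$ reveals $U$ when $E\ne0$, and the revealed values have a density positive everywhere. Hence $E$ is complete.
- The function $q(e)=4\cdot\mathbf 1\{e\ne0\}\,(1+\gamma/g_0)(\operatorname{artanh}e)$ is a treatment bridge for both actions, and $0\le q\le5$.

For fixed $\mu_0$, the choice of $\gamma$ affects the observed data only through the density of $V$ in the third row. This density is $(g_0+2\gamma)*\varphi\ge ce^{-|v|}$. So the $\chi^2$ divergence between the observed laws for $\gamma$ and $\gamma'$ is at most $C\,\mathcal D(\gamma-\gamma')$, where
$$\mathcal D(\gamma):=\int(\gamma*\varphi)(v)^2\,e^{|v|}\,dv.$$

### C.2 Proof of Theorem 4.5

The main step is the following lemma, proved in §C.3.

**Lemma C.1 (Resonance).** Let $0<r<1$ and $\epsilon>0$, and let $k$ be an integer with $1\le k\le D(w)$. For all large $\omega$, there are admissible $\gamma,\gamma'$ such that $\mathcal D(\gamma-\gamma')=o(e^{-\omega^2})$ and
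$$|\rho_w(F_\gamma)-\rho_w(F_{\gamma'})|\ge c\exp\{-(r+\epsilon)(1+1/k)\,\omega^2/2\}.$$

Put $N=n/m$ and $\theta=\theta(w,r)$. We use Assouad's method, giving each context one of two laws with opposite optimal actions.

**Case $\theta<1$.** Then $r<1$ and $D(w)\ge1$. Choose $k\le D(w)$ and $\epsilon$ so that $(r+\epsilon)(1+1/k)\le\theta+2\varepsilon$. This is possible with $k=D(w)$ if the degree is finite, and with large $k$ otherwise. Apply Lemma C.1 with $\omega=\sqrt{\log N}$.

Choose $\mu_0$ so that the value of action $0$ is midway between $\rho_w(F_\gamma)$ and $\rho_w(F_{\gamma'})$. The wrong action then loses $g\ge cN^{-\theta/2-\varepsilon}$. If two models differ in one context, the Kullback–Leibler divergence between their $n$-sample laws is at most $CN\,\mathcal D(\gamma-\gamma')=o(1)$ as $N\to\infty$.

**Case $\theta=1$.** Take $\gamma=0$, and let the value of action $0$ be $\rho_w(F_0)\pm g$ with $g=\frac12\sqrt{r/N}$. The corresponding divergence is $N\cdot\frac34\cdot(2g)^2/(2r)=3/8$.

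In both cases, for $N\ge N_0$, Pinsker's inequality bounds the total variation distance between neighboring models by $1/2$. Choose the law in each context independently and uniformly from the two options. Any algorithm then takes the wrong action in a given context with probability at least $1/4$. Its average regret is therefore at least $g/4$. ∎

### C.3 Proof of Lemma C.1

**Step 1: wave packets.** Choose $L>r$ so large that
$$\frac{Lr}{L-r}<r+\epsilon,\qquad \frac{L(1-r)}{L+1-r}>1-r-\epsilon.\tag{C.1}$$
For $\nu>0$ and $T>-L$, define
$$\Pi_{\nu,T}(y):=\sqrt{\frac L{L+T}}\,\exp\Big\{\frac{-y^2+2iL\nu y-LT\nu^2}{2(L+T)}\Big\}.$$
Its Fourier transform is $\sqrt{2\pi L}\exp\{-L(t-\nu)^2/2-Tt^2/2\}$. Hence $\Pi_{\nu,T}*N(0,T')=\Pi_{\nu,T+T'}$.

Let $\lambda_\nu:=e^{-(r+\epsilon)\nu^2/2}$. For a phase $\vartheta$ and a center $y_0$, to be fixed in Step 2, put
$$\gamma_{\nu,\vartheta}(u):=\lambda_\nu\,\mathrm{Re}\{e^{i\vartheta}\,\Pi'_{\nu,-r}(u-y_0)\}.$$
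This function integrates to zero. Its convolution with $\varphi$ has the same form, with $T=1-r$ in place of $T=-r$. By (C.1), uniformly in $\vartheta$ as $\nu\to\infty$,
$$\sup_u\frac{|\gamma_{\nu,\vartheta}(u)|}{g_0(u)}\le C\nu\lambda_\nu\exp\Big\{\frac{Lr\nu^2}{2(L-r)}\Big\}\to0,\tag{C.2}$$
$$\mathcal D(\gamma_{\nu,\vartheta})\le C\nu^2\lambda_\nu^2\exp\Big\{-\frac{L(1-r)\nu^2}{L+1-r}\Big\}=o(e^{-\nu^2}).\tag{C.3}$$

For $(s,t)\in[0,1]^2$, let
$$\gamma^{s,t}:=s\,\gamma_{\omega,k\vartheta}+t\,\gamma_{\omega/k,\vartheta}.$$
By (C.2), it is admissible for large $\omega$. The corresponding distribution function of $Y(1)$ is $F_0+sP+tQ$, where, with $z=\omega(y-y_0)/k+\vartheta$,
$$P(y)=\lambda_\omega\,e^{-(y-y_0)^2/(2L)}\cos(kz),\qquad Q(y)=\lambda_{\omega/k}\,e^{-(y-y_0)^2/(2L)}\cos z.$$
Its density $f_{s,t}$ is at least $ce^{-|y|}$. Each derivative of $f_{s,t}$ is bounded uniformly in $(s,t,\omega,\vartheta)$, because $f_{s,t}$ is a mixture of normal densities with variance $r$.

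**Step 2: choice of the center.** Write $f_0=F_0'$, and define the linear functional
$$\ell(J):=\int\frac{d^k}{d\alpha^k}\Big[\frac J{f_0}\big(F_0^{-1}(\alpha)\big)\Big]\,w(d\alpha).$$
Along $y=F_0^{-1}(\alpha)$ we have $d/d\alpha=f_0^{-1}\,d/dy$. Hence
$$|\ell(J)|\le C\max_{j\le k}\ \sup_y\ e^{(2k+1)|y|}\,|J^{(j)}(y)|.\tag{C.4}$$
Let $b=(k+1)/(2L)$. We claim that, for some $y_0$,
$$\ell\big(e^{-b(y-y_0)^2}\big)\ne0.\tag{C.5}$$

Suppose not. By (C.4), $z\mapsto\ell(e^{-by^2+zy})$ is entire. It vanishes on the real axis, and so also on the imaginary axis. For $J\in C_c^\infty(\mathbb R)$, express $Je^{by^2}$ as the inverse Fourier transform of a Schwartz function. Fubini's theorem, justified by (C.4), then gives $\ell(J)=0$.

Taking $J=f_0\cdot(\chi\circ F_0)$ gives $\int\chi^{(k)}\,dw=0$ for every $\chi\in C_c^\infty(0,1)$. So the $k$-th distributional derivative of $w$ vanishes, and $w$ has a polynomial density of degree less than $k$. This contradicts $k\le D(w)$. Fix $y_0$ satisfying (C.5). It does not depend on $\omega$.

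**Step 3: derivatives of the quantile function.** Let $y=y(\alpha,s,t)$ solve $(F_0+sP+tQ)(y)=\alpha$. It is smooth, with
$$\partial_\alpha y=1/f_{s,t}(y),\qquad \partial_sy=-P(y)\,\partial_\alpha y,\qquad \partial_ty=-Q(y)\,\partial_\alpha y.$$
For any smooth $J$,
$$\partial_t\{J(y)\partial_\alpha y\}=\partial_\alpha\{J(y)\partial_ty\}=-\partial_\alpha\{(JQ)(y)\partial_\alpha y\},$$
and similarly for $s$. Induction yields the following form of Lagrange's inversion formula, for $i+j\ge1$:
$$\partial_s^i\partial_t^jy=(-1)^{i+j}\,\partial_\alpha^{\,i+j-1}\{(P^iQ^j)(y)\,\partial_\alpha y\}.\tag{C.6}$$

The right side is a finite sum of terms. Each is a derivative of $P^iQ^j$ of order at most $i+j-1$, multiplied by derivatives of $f_{s,t}$ and a power of $1/f_{s,t}$. The Gaussian factor in $P^iQ^j$ absorbs that power. Hence, for $1\le i+j\le k+2$,
$$|\partial_s^i\partial_t^jy|\le C\lambda_\omega^i\,\lambda_{\omega/k}^j\,\omega^{i+j-1},\tag{C.7}$$
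uniformly in $(\alpha,s,t,\vartheta)$.

Let $\Psi(s,t):=\rho_w(F_0+sP+tQ)=\int y\,w(d\alpha)$. By (C.7), we may differentiate under the integral, and $\Psi$ obeys the same bounds. By (C.6),
$$\partial_s\partial_t^k\Psi(0,0)=(-1)^{k+1}\,\ell(PQ^k).$$

**Step 4: resonance.** The average of $\cos(kz)\cos^kz$ over a period is $2^{-k}$. Put
$$\Lambda:=\lambda_\omega\lambda_{\omega/k}^k=\exp\{-(r+\epsilon)(1+1/k)\,\omega^2/2\}.$$
The average of $PQ^k$ over $\vartheta\in[0,2\pi]$ is then $2^{-k}\Lambda\,e^{-b(y-y_0)^2}$. By (C.5) and the linearity of $\ell$, some phase $\vartheta$ satisfies $|\partial_s\partial_t^k\Psi(0,0)|\ge2c\Lambda$, with $c>0$ independent of $\omega$. Fix this phase.

By (C.7), the variation of $\partial_s\partial_t^k\Psi$ over $[0,1]^2$ is at most
$$C\Lambda(\lambda_\omega+\lambda_{\omega/k})\,\omega^{k+1}=o(\Lambda).$$
So, for large $\omega$, this derivative has constant sign and absolute value at least $c\Lambda$ on the whole square.

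Consequently $\psi(t):=\Psi(1,t)-\Psi(0,t)$ satisfies $|\psi^{(k)}|\ge c\Lambda$ on $[0,1]$. Its $k$-th finite difference with step $1/k$ has absolute value at least $k^{-k}c\Lambda$ and at most $2^k\max|\psi|$. Hence $|\psi(t)|\ge(2k)^{-k}c\Lambda$ for some $t\in[0,1]$.

Take $\gamma=\gamma^{1,t}$ and $\gamma'=\gamma^{0,t}$. Their objective values differ by $|\psi(t)|$, as required. Finally, $\gamma-\gamma'=\gamma_{\omega,k\vartheta}$, so (C.3) gives $\mathcal D(\gamma-\gamma')=o(e^{-\omega^2})$. ∎
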